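# ON THE CONVERGENCE OF ITERATIVE SEQUENCES FOR W-MAPPINGS OF LIPSCHITZ PSEUDO-CONTRACTIONS: EACH MAPPING MUST ENTER TWICE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cho and Kang proved strong convergence of a viscosity process built from two inverse-strongly monotone mappings and the $W$-mappings of a sequence of nonexpansive mappings. We ask in which orders, with repetitions allowed, $L$-Lipschitz pseudo-contractions can be placed in the $W$-mappings. For every $L>1$, some choice of weights makes the process converge for all consistent problems in Hilbert spaces if and only if each mapping is repeated immediately after its first appearance. When there are at least two mappings, no constant weight has this property. More precisely, for weights bounded away from $1$, the weight at which a further mapping enters must be at most $1/(1+L)$ times the supremum of the later weights. This factor is best possible.

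*Key Words:* $W$-mapping, pseudo-contraction, common fixed point, variational inequality.

*Mathematics Subject Classification:* 47H05, 47H09, 47J25.

## 1. Introduction and preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_K$ be the metric projection onto $K$. The fixed point set of a mapping $T$ is written $F(T)$. For $A:K\to H$, put
$$VI(K,A)=\{x\in K:\langle Ax,y-x\rangle\ge0\ \ \forall y\in K\}.$$
This set equals $F(P_K(I-\lambda A))$ for every $\lambda>0$. We use the following classes of mappings, the inequalities being required for all $x,y\in K$.

(1) $A:K\to H$ is *$\mu$-inverse-strongly monotone*, where $\mu>0$, if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$.

(2) $T:K\to K$ is *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$. It is *nonexpansive* if one can take $L=1$, and a *contraction* if one can take $L<1$.

(3) $T:K\to K$ is *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $p\in F(T)$.

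(4) $T:K\to K$ is a *pseudo-contraction* if $I-T$ is monotone or, equivalently,
$$\|Tx-Ty\|^2\le\|x-y\|^2+\|(I-T)x-(I-T)y\|^2.$$

Given $T_1,T_2,\dots:K\to K$ and *weights* $\gamma_j\in(0,1)$, define
$$U_{n,n+1}=I,\qquad U_{n,j}=\gamma_jT_jU_{n,j+1}+(1-\gamma_j)I\quad(1\le j\le n),\qquad W_n=U_{n,1}.\tag{1.1}$$
Suppose that the $T_j$ are nonexpansive with a common fixed point and that $\sup_j\gamma_j<1$. Shimoji and Takahashi [9] showed that $W=\lim_nW_n$ then exists pointwise and that $F(W)=\bigcap_jF(T_j)$.

Under the same assumptions, Cho and Kang [5] studied the process
$$\begin{cases}x_1\in K,\\ y_n=P_K(I-\eta_nB)x_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_nW_nP_K(I-\lambda_nA)y_n.\end{cases}\tag{1.2}$$
(They write $\gamma_n$ for $\delta_n$; we keep the two sequences independent.) The hypotheses on the remaining data are as follows.

(a) $A$ and $B$ are $\mu_1$- and $\mu_2$-inverse-strongly monotone, and $f:K\to K$ is a contraction with coefficient $\alpha\in(0,1)$.

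(b) $F:=\bigcap_jF(T_j)\cap VI(K,A)\cap VI(K,B)\ne\emptyset$.

(c) $\alpha_n,\beta_n,\delta_n\in(0,1)$, $\alpha_n+\beta_n+\delta_n=1$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

(d) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

(e) $\lambda_n,\eta_n\in[\underline\lambda,\overline\lambda]$, where $0<\underline\lambda<\overline\lambda<2\min\{\mu_1,\mu_2\}$.

Assuming also that $\lambda_{n+1}-\lambda_n\to0$ and $\eta_{n+1}-\eta_n\to0$, they proved that $x_n$ converges strongly to the point $q=P_Ff(q)$. Recently, Sulaver [10] treated a related process with arbitrary weights in $(0,1)$, again for nonexpansive $T_j$. In both results the order of the $T_j$ is irrelevant.

Strict pseudo-contractions can be brought into this theory because they become nonexpansive after averaging with the identity [2]. General Lipschitz pseudo-contractions do not, and the Mann iteration can fail for them [4]. Ishikawa's remedy [7], like Korpelevich's extragradient method [8], evaluates the mapping twice:
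$$x_{n+1}=(1-a_n)x_n+a_nT\big((1-b_n)x_n+b_nTx_n\big),\qquad a_n\le b_n.\tag{1.3}$$
Extensions to finite and countable families appear in [11] and [3]. There the nested evaluations within one step all use the same mapping.

A step of (1.3) is exactly $W_2$ with $T_1=T_2$. So (1.1) already contains Ishikawa's device, and one may ask: *in which orders can different Lipschitz pseudo-contractions be nested in (1.1) without destroying the convergence of (1.2)?* We have not found this question in the literature.

To make it precise, call a sequence $w=(w_1,w_2,\dots)$ of positive integers a *word*, and call its values *letters*. A sequence $(T_j)$ *follows* $w$ if $T_i=T_j$ whenever $w_i=w_j$. An index $\nu$ is an *entry* if $w_\nu\notin\{w_1,\dots,w_{\nu-1}\}$, and $E$ denotes the set of entries. The word is *doubled* if
$$w_{\nu+1}=w_\nu\qquad\text{for every }\nu\in E.$$
A sequence of weights is *$L$-admissible for $w$* if (1.2) converges strongly to $q=P_Ff(q)$ for all $H$ and $K$, all sequences of $L$-Lipschitz pseudo-contractions following $w$, and all data satisfying (a)–(e).

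We prove that, for every $L>1$, a word has $L$-admissible weights if and only if it is doubled (Theorem 2.2). The positive half does not even require a common Lipschitz constant (Theorem 2.1). The negative half holds for arbitrary weights in $(0,1)$, with a counterexample in the plane. Theorem 2.3 shows that admissible weights with $\sup_j\gamma_j<1$ must dip at each entry after the first, and it determines the sharp factor.

We need five lemmas. The first three are known or are minor variants of known facts.

**Lemma 1.1** (cf. [12]). *If $T:K\to K$ is a continuous pseudo-contraction, then $F(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in F(T)$.*

*Proof.* By monotonicity, fixed points and such weak limits satisfy $\langle y-Ty,y-x\rangle\ge0$ for all $y\in K$. These inequalities define a closed convex subset of $K$. They also imply $x=Tx$: take $y=x+t(Tx-x)$, divide by $t$ and let $t\downarrow0$. ∎

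**Lemma 1.2** (see, e.g., [10, Lemma 2.2]). *If $A$ is $\mu$-inverse-strongly monotone and $0<\lambda<2\mu$, then $G=P_K(I-\lambda A)$ satisfies*
$$\|Gx-Gy\|^2\le\|x-y\|^2-\Big(1-\frac\lambda{2\mu}\Big)\|(I-G)x-(I-G)y\|^2.$$

**Lemma 1.3** (cf. [6]). *Let $s_n,c_n,\varepsilon_n\ge0$ and $t_n\in(0,1)$, with $\sum\varepsilon_n<\infty$, $t_n\to0$ and $\sum t_n=\infty$. Let $(b_n)$ be bounded, and suppose that*
$$s_{n+1}\le(1-t_n)s_n+t_nb_n-c_n+\varepsilon_n.$$
*If $\limsup_ib_{n_i}\le0$ along every subsequence with $c_{n_i}\to0$, then $s_n\to0$.*

*Proof.* Fix $\epsilon>0$. There is $c>0$ such that, for all large $n$, either $b_n\le\epsilon$ or $c_n\ge c$. Since $t_nb_n\to0$, we get $t_nb_n-c_n\le t_n\epsilon$ for all large $n$. Hence $s_{n+1}-\epsilon\le(1-t_n)(s_n-\epsilon)+\varepsilon_n$ for all large $n$, and so $\limsup s_n\le\epsilon$. ∎

Put $\pi_0=1$ and $\pi_j=\gamma_1\cdots\gamma_j$. The next lemma adapts the arguments used for nonexpansive mappings in [9] and [10, Theorem 3.1].

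**Lemma 1.4.** *Let $T_j:K\to K$ be $L_j$-Lipschitz pseudo-contractions with a common fixed point $p$, where $L_j\ge1$ and $\gamma_jL_j^2\le1/4$. Then the pointwise limits $U_j=\lim_nU_{n,j}$ exist, and $W=U_1$ satisfies*
$$\|Wx-W_nx\|\le4^{-n}\|x-p\|.\tag{1.4}$$
*The vectors $d_j=x-T_jU_{j+1}x$ satisfy $U_jx=x-\gamma_jd_j$ and $\sum_j\pi_j\|d_j\|^2<\infty$, and*
$$\tfrac12\big(\|x-p\|^2-\|Wx-p\|^2\big)\ge\sum_{j\ge1}\pi_{j+1}\langle d_j,d_{j+1}\rangle-\sum_{j\ge1}\pi_j\gamma_j\|d_j\|^2.\tag{1.5}$$

*Proof.* For $n\ge j$,
$$\|U_{n,j}x-U_{n-1,j}x\|\le\Big(\prod_{i=j}^{n-1}\gamma_iL_i\Big)\gamma_n\|x-T_nx\|\le2\cdot4^{-(n-j+1)}\|x-p\|.$$
Summation gives the existence of $U_j$, the estimate (1.4), and $\|U_jx-x\|\le\|x-p\|$. Letting $n\to\infty$ in (1.1) gives $U_jx=x-\gamma_jd_j$. Moreover $\|d_j\|\le3L_j\|x-p\|$ and $\pi_jL_j^2\le4^{-j}$, so $\sum\pi_j\|d_j\|^2<\infty$.

Put $u_j=U_jx$ and $D_j=\|x-p\|^2-\|u_j-p\|^2$. Since $u_{j+1}-T_ju_{j+1}=d_j-\gamma_{j+1}d_{j+1}$, we have
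$$\begin{aligned}D_j&=\gamma_j\big(\|x-p\|^2-\|T_ju_{j+1}-p\|^2+(1-\gamma_j)\|d_j\|^2\big)\\&\ge\gamma_j\big(D_{j+1}+(1-\gamma_j)\|d_j\|^2-\|d_j-\gamma_{j+1}d_{j+1}\|^2\big)\\&=\gamma_j\big(D_{j+1}+2\gamma_{j+1}\langle d_j,d_{j+1}\rangle-\gamma_j\|d_j\|^2-\gamma_{j+1}^2\|d_{j+1}\|^2\big).\end{aligned}$$
Multiply by $\pi_{j-1}$ and sum over $j$. As $(D_j)$ is bounded and $\pi_j\to0$, this gives (1.5). ∎

Our counterexamples use the homogenization of monotone mappings that Andersen and Ye [1] introduced for complementarity problems.

**Lemma 1.5.** *Let $\ell\ge1$, $0<\rho\le1$ and $K_\rho=\{(h,h\zeta):h\ge0,\ |\zeta|\le\rho\}\subset\mathbb R^2$. Let $\sigma:[-\rho,\rho]\to[-\rho,\rho]$ be piecewise affine, nonincreasing and $\ell$-Lipschitz. Put*
$$\phi(\zeta)=\zeta(\zeta-\sigma(\zeta)),\qquad\hat\sigma(h,h\zeta)=h\big(1+\phi(\zeta),\,\sigma(\zeta)\big).$$
*If $|\sigma|\le\rho(1+\phi)$, then $\hat\sigma$ is a positively homogeneous pseudo-contraction of $K_\rho$ into itself. It is $(\ell+C\rho)$-Lipschitz, where $C$ depends only on $\ell$.*

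*Proof.* Homogeneity is clear, and the condition on $|\sigma|$ gives $\hat\sigma(K_\rho)\subset K_\rho$. The function $g(\zeta)=\zeta-\sigma(\zeta)$ is increasing. For $u=(h,h\zeta)$ we have $(I-\hat\sigma)u=hg(\zeta)(-\zeta,1)$, which is orthogonal to $u$. Therefore, for $u'=(h',h'\zeta')$,
$$\langle(I-\hat\sigma)u-(I-\hat\sigma)u',u-u'\rangle=hh'\big(g(\zeta)-g(\zeta')\big)(\zeta-\zeta')\ge0.$$
The mapping $\hat\sigma$ is continuous. Off finitely many rays its Jacobian is
$$\begin{pmatrix}1+\phi-\zeta\phi'&\phi'\\ \sigma-\zeta\sigma'&\sigma'\end{pmatrix}=\begin{pmatrix}1&0\\0&\sigma'\end{pmatrix}+O(\rho).$$
Since $K_\rho$ is convex, the Lipschitz bound follows. ∎

## 2. Main results

We begin with the convergence theorem.

**Theorem 2.1.** *Let $T_1,T_2,\dots:K\to K$ be pseudo-contractions that have a common fixed point and follow a doubled word. Let $T_j$ be $L_j$-Lipschitz, where $1\le L_1\le L_2\le\cdots$. Assume that*
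$$\gamma_j\le\frac1{100L_j^2}\quad(j\notin E),\qquad\gamma_j\le\frac{\gamma_{j+1}}{100L_j^2}\quad(j\in E).\tag{2.1}$$
*Then the following hold.*

(i) *$W=\lim_nW_n$ exists pointwise. For all $x\in K$ and $p\in\bigcap_jF(T_j)$,*
$$\|Wx-p\|^2\le\|x-p\|^2-\tfrac12\Sigma(x),\qquad\Sigma(x):=\sum_{\nu\in E}\pi_{\nu+1}\|x-T_\nu x\|^2.\tag{2.2}$$
*In particular, $F(W)=\bigcap_jF(T_j)$ and $W$ is quasi-nonexpansive.*

(ii) *Under (a)–(e), the sequence (1.2) converges strongly to $q=P_Ff(q)$.*

*Proof.* (i) Lemma 1.4 applies. Fix $x$, write $\Sigma=\Sigma(x)$, and split
$$d_j=a_j+r_j,\qquad a_j=x-T_jx,\qquad r_j=T_jx-T_jU_{j+1}x.$$
Then $\|r_j\|\le L_j\gamma_{j+1}\|d_{j+1}\|$. Define
$$\omega_j=\begin{cases}\pi_{j+1},&j\in E,\\ \pi_j,&j\notin E,\end{cases}\qquad\kappa_j=\frac{\gamma_j\pi_j}{\omega_j}=\begin{cases}\gamma_j/\gamma_{j+1},&j\in E,\\ \gamma_j,&j\notin E.\end{cases}$$
Consider the square-summable sequences
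$$X_j=\sqrt{\omega_j}\,\|d_j\|,\qquad Y_j=\sqrt{\omega_j}\,\|r_j\|,\qquad Z_j=\sqrt{\omega_j}\,\|a_j\|,$$
whose $\ell^2$-norms we denote by $\|X\|,\|Y\|,\|Z\|$. Since $\omega_j\gamma_{j+1}^2\le\gamma_{j+1}\pi_{j+1}=\kappa_{j+1}\omega_{j+1}$,
$$X_j\le Z_j+Y_j,\qquad Y_j\le L_j\sqrt{\kappa_{j+1}}\,X_{j+1}.\tag{2.3}$$

The word is doubled, so $E$ and $E+1$ are disjoint. For $\nu\in E$ we have $a_{\nu+1}=a_\nu$ and $\omega_{\nu+1}=\omega_\nu=\pi_{\nu+1}$. Every index $j\notin E\cup(E+1)$ carries the letter of some entry $\nu\le j-2$. For this $\nu$ we have $Z_j^2\le(\gamma^*)^{j-\nu-1}Z_\nu^2$, where $\gamma^*=\sup_i\gamma_i$. Thus
$$\sum_{\nu\in E}Z_\nu^2=\sum_{\nu\in E}Z_{\nu+1}^2=\Sigma,\qquad\sum_{j\notin E\cup(E+1)}Z_j^2\le\frac{\gamma^*}{1-\gamma^*}\,\Sigma.\tag{2.4}$$

Next we estimate the terms of (1.5). For $\nu\in E$,
$$\pi_{\nu+1}\langle d_\nu,d_{\nu+1}\rangle\ge Z_\nu^2-Z_\nu(Y_\nu+Y_{\nu+1})-Y_\nu Y_{\nu+1}.$$
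For $j\notin E$ we have $\pi_{j+1}^2=\kappa_{j+1}\omega_j\omega_{j+1}$, so $\pi_{j+1}|\langle d_j,d_{j+1}\rangle|\le\sqrt{\kappa_{j+1}}X_jX_{j+1}$. Also $\pi_j\gamma_j\|d_j\|^2=\kappa_jX_j^2$ for every $j$. Hence
$$\begin{aligned}\tfrac12\big(\|x-p\|^2-\|Wx-p\|^2\big)\ge\Sigma&-\sum_{\nu\in E}\big[Z_\nu(Y_\nu+Y_{\nu+1})+Y_\nu Y_{\nu+1}\big]\\&-\sum_{j\notin E}\sqrt{\kappa_{j+1}}\,X_jX_{j+1}-\sum_{j\ge1}\kappa_jX_j^2.\end{aligned}\tag{2.5}$$
Up to this point we have used only that the word is doubled and that Lemma 1.4 applies.

Condition (2.1) says that $\kappa_jL_j^2\le1/100$ for all $j$. By (2.3), $\|Y\|\le\|X\|/10$ and $\|X\|\le\frac{10}9\|Z\|$. By (2.4),
$$\|X\|^2\le\tfrac{100}{81}\big(2+\tfrac1{99}\big)\Sigma\le\tfrac52\Sigma.$$
The three sums in (2.5) therefore total at most
$$\sqrt{2\Sigma}\,\|Y\|+\tfrac12\|Y\|^2+\tfrac1{10}\|X\|^2+\tfrac1{100}\|X\|^2\le\big(\tfrac14+\tfrac1{80}+\tfrac14+\tfrac1{40}\big)\Sigma\le\tfrac34\Sigma.$$
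This proves (2.2). Every $T_j$ equals some $T_\nu$ with $\nu\in E$, so the remaining assertions of (i) follow.

(ii) By Lemmas 1.1 and 1.2, $F$ is closed and convex. Hence the contraction $P_Ff$ has a unique fixed point $q$. Put
$$z_n=P_K(I-\lambda_nA)y_n,\qquad\theta=1-\frac{\overline\lambda}{2\min\{\mu_1,\mu_2\}}>0.$$
Lemma 1.2 and (2.2) give $\|z_n-q\|\le\|x_n-q\|$ and
$$\|Wz_n-q\|^2\le\|x_n-q\|^2-\Delta_n,\qquad\Delta_n=\theta\|x_n-y_n\|^2+\theta\|y_n-z_n\|^2+\tfrac12\Sigma(z_n).$$
Together with (1.4), this yields
$$\|x_{n+1}-q\|\le\big(1-(1-\alpha)\alpha_n+4^{-n}\big)\|x_n-q\|+\alpha_n\|f(q)-q\|.$$
Thus $M_n=\max\{\|x_n-q\|,\|f(q)-q\|/(1-\alpha)\}$ satisfies $M_{n+1}\le(1+4^{-n})M_n$, and $(x_n)$ is bounded.

Let $v_n=\alpha_nf(x_n)+\beta_nx_n+\delta_nWz_n$. By (1.4), $\|x_{n+1}-q\|^2\le\|v_n-q\|^2+M4^{-n}$ for some constant $M$. Furthermore,
$$\begin{aligned}\|v_n-q\|^2&\le\|\alpha_n(f(x_n)-f(q))+\beta_n(x_n-q)+\delta_n(Wz_n-q)\|^2+2\alpha_n\langle f(q)-q,v_n-q\rangle\\&\le\big(1-(1-\alpha^2)\alpha_n\big)\|x_n-q\|^2-c_n+2\alpha_n\langle f(q)-q,v_n-q\rangle,\end{aligned}$$
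where $c_n=\delta_n\Delta_n+\beta_n\delta_n\|x_n-Wz_n\|^2$.

Suppose that $c_n\to0$ along a subsequence. By (c) and (d), along that subsequence
$$x_n-y_n\to0,\qquad y_n-z_n\to0,\qquad v_n-x_n\to0,\qquad z_n-T_jz_n\to0\quad(j\ge1).$$
Let $\bar x$ be a weak cluster point of the corresponding $v_n$. Passing to a further subsequence, we may assume that $x_n,y_n,z_n\rightharpoonup\bar x$, $\lambda_n\to\lambda$ and $\eta_n\to\eta$. Since $(Bx_n)$ and $(Ay_n)$ are bounded,
$$x_n-P_K(I-\eta B)x_n\to0,\qquad y_n-P_K(I-\lambda A)y_n\to0.$$
Nonexpansive mappings are pseudo-contractions, so Lemma 1.1 gives $\bar x\in F$. Consequently $\langle f(q)-q,\bar x-q\rangle\le0$. Lemma 1.3, with $s_n=\|x_n-q\|^2$ and $t_n=(1-\alpha^2)\alpha_n$, now shows that $x_n\to q$. ∎

The proof of (ii) works with any positive constant in place of $\frac12$ in (2.2). We next show that the hypothesis on the word cannot be weakened.

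**Theorem 2.2.** *Let $L>1$. For a word $w$, the following are equivalent.*

(i) *$w$ is doubled.*

(ii) *Some sequence of weights in $(0,1)$ is $L$-admissible for $w$.*

(iii) *There are weights in $(0,1)$ with the following property. For all $H$ and $K$ and all $L$-Lipschitz pseudo-contractions that follow $w$ and have a common fixed point, $W=\lim_nW_n$ exists pointwise, is quasi-nonexpansive, and satisfies $F(W)=\bigcap_jF(T_j)$.*

*If $w$ is not doubled, a single sequence $(T_j)$ on a planar cone refutes (ii) and (iii) for all weights. It consists of two mappings, one of which is nonexpansive.*

*Proof.* Theorem 2.1 shows that (i) implies (ii) and (iii).

Suppose that $\nu\in E$ and $w_{\nu+1}\ne w_\nu$. Let $\tau>0$ be small, and put $\rho=2\tau$ and $K=K_\rho$. Apply Lemma 1.5 with $\ell=1$ and $\sigma\equiv\tau$; its hypothesis holds because $1+\phi\ge1-\tau^2/4\ge1/2$. For small $\tau$ we obtain an $L$-Lipschitz pseudo-contraction $S:K\to K$, namely
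$$S(h,\xi)=\Big(h+\frac{\xi^2}h-\tau\xi,\ \tau h\Big),\qquad S(0,0)=(0,0).\tag{2.6}$$
The folding map $R(h,\xi)=(h,-|\xi|)$ is a nonexpansive self-mapping of $K$. Put $T_j=S$ if $w_j=w_\nu$, and $T_j=R$ otherwise. This sequence follows $w$, and each $T_j$ fixes $0$.

Take arbitrary weights in $(0,1)$ and let $e=(1,0)$. We claim that
$$\langle W_ne,e\rangle\ge1\qquad\text{for all }n.\tag{2.7}$$
For $n<\nu$ we have $W_ne=e$. Let $n\ge\nu$, write $U_{n,j}e=(h_j,\xi_j)$, and put $\psi(h,\xi)=h+\tau|\xi|$. Since $\xi^2/h+\tau^2h\ge2\tau|\xi|$ for $h>0$, every $u\in K$ satisfies
$$\psi(Su)\ge\psi(u),\qquad\psi(Ru)=\psi(u),\qquad\psi\big((1-\gamma)e+\gamma u\big)=1-\gamma+\gamma\psi(u)\quad(0<\gamma<1).$$
By backward induction, $\psi(h_j,\xi_j)\ge1$ for all $j$. In particular $h_j\ge1/(1+\tau\rho)$.

Either $n=\nu$ or $T_{\nu+1}=R$, so $\xi_{\nu+1}\le0$. The first coordinate of $S(h_{\nu+1},\xi_{\nu+1})$ is therefore
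$$h_{\nu+1}+\tau|\xi_{\nu+1}|+\frac{\xi_{\nu+1}^2}{h_{\nu+1}}\ge1,$$
and hence $h_\nu\ge1$. Since $T_j=R$ for $j<\nu$, we obtain
$$h_1-1=\pi_{\nu-1}(h_\nu-1)\ge0,\qquad|\xi_1|=\pi_\nu\tau h_{\nu+1}\ge\frac{\pi_\nu\tau}{1+\tau\rho}.$$
This proves (2.7). It also shows that $\inf_{n\ge\nu}\|W_ne\|>1$. If $W$ exists, then $W0=0$ and $\|We\|>\|e\|$, so (iii) fails.

To refute (ii), take
$$A(h,\xi)=B(h,\xi)=(0,\xi),\qquad\lambda_n=\eta_n=1,\qquad f\equiv e,\qquad x_1=e,$$
and any $\alpha_n,\beta_n,\delta_n$ satisfying (c) and (d). The mapping $A$ is $1$-inverse-strongly monotone, and $P_K(I-A)(h,\xi)=(h,0)$. Since $S(h,0)=(h,\tau h)$, we have $F=\{0\}$. Each $W_n$ is positively homogeneous, so (2.7) gives
$$\langle x_{n+1},e\rangle\ge\alpha_n+(\beta_n+\delta_n)\langle x_n,e\rangle.$$
Thus $\langle x_n,e\rangle\ge1$ for all $n$, and $(x_n)$ does not converge to $0$. ∎

For a single $L$-Lipschitz pseudo-contraction $T$, a constant weight $\gamma<1/L$ gives $Wx=(1-\gamma)x+\gamma TWx$. Then $W$ is a resolvent of $I-T$ and is nonexpansive. As soon as a second mapping is present, constant weights fail, whatever the word.

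**Theorem 2.3.** *Let $L>1$ and let $w$ be a word with at least two letters.*

(i) *If $(\gamma_j)$ is $L$-admissible for $w$ and $\sup_j\gamma_j<1$, then*
$$(1+L)\,\gamma_\nu\le\sup_{j>\nu}\gamma_j\qquad\text{for every entry }\nu>1.\tag{2.8}$$
*In particular, no constant or nonincreasing sequence of weights is $L$-admissible.*

(ii) *The factor $1+L$ is best possible. Suppose that $w$ is doubled and that distinct entries are at least three apart, as in $1,1,1,2,2,2,\dots$. For $\gamma,\kappa\in(0,1)$, put $\gamma_j=\kappa\gamma$ on $E$ and $\gamma_j=\gamma$ elsewhere. If $\kappa<1/(1+L)$, these weights are $L$-admissible for all sufficiently small $\gamma$. If $\kappa>1/(1+L)$, they are not $L$-admissible for any $\gamma$.*

*Proof.* (i) Suppose that (2.8) fails at an entry $\nu>1$. Put $\bar\gamma=\sup_{j>\nu}\gamma_j$ and $\gamma^*=\sup_j\gamma_j$. Choose $\ell\in(1,L)$ with $(1+\ell)\gamma_\nu>\bar\gamma$.

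Let $\tau>0$ be small, and put $\rho=2\ell\tau$ and $K=K_\rho$. Define
$$\sigma_j\equiv\tau\quad\text{if }w_j=w_\nu,\qquad\sigma_j(\zeta)=-\min\{\ell\max\{\zeta,0\},\rho\}\quad\text{if }w_j\ne w_\nu.$$
Let $\phi_j(\zeta)=\zeta(\zeta-\sigma_j(\zeta))$ and $T_j=\hat\sigma_j$. In the first case $T_j$ is the mapping $S$ of (2.6). In the second case $\phi_j\ge0$ and $T_je=e$. By Lemma 1.5, for small $\tau$ all $T_j$ are $L$-Lipschitz pseudo-contractions of $K$.

We verify (2.7). For $n<\nu$ we again have $W_ne=e$. Let $n\ge\nu$ and write $U_{n,j}e=(h_j,h_j\zeta_j)$. Then $h_{n+1}=1$, $\zeta_{n+1}=0$, and
$$h_j-1=\gamma_j(h_{j+1}-1+\Phi_j),\qquad\Phi_j:=h_{j+1}\phi_j(\zeta_{j+1}),\qquad|\Phi_j|\le2\rho^2h_{j+1}.$$
If $\tau$ is so small that $4\rho^2/(1-\gamma^*)\le1/2$, backward induction gives $|h_j-1|\le4\rho^2/(1-\gamma^*)$. Thus $h_j=1+O(\tau^2)$. Here and below, the implied constants do not depend on $n$, $j$ or $\tau$.

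If $j\le n$ and $T_j=S$, then $\zeta_j=\gamma_j\tau h_{j+1}/h_j=\gamma_j\tau+O(\tau^3)$. In all other cases $\zeta_j\le0$. Consequently:

- $\Phi_{\nu-1}=(1+\ell)\gamma_\nu^2\tau^2+O(\tau^4)$, because $0<\ell\zeta_\nu\le\rho$;
- $\Phi_j=-\gamma_{j+1}(1-\gamma_{j+1})\tau^2+O(\tau^4)$ if $j<n$ and $T_j=T_{j+1}=S$, which forces $j\ge\nu$;
- $\Phi_j\ge0$ for all other $j\le n$.

Since $\sum_j\pi_j<\infty$, it follows that
$$\begin{aligned}h_1-1=\sum_{j=1}^n\pi_j\Phi_j&\ge\tau^2\Big[(1+\ell)\gamma_\nu\pi_\nu-\sum_{j\ge\nu}\gamma_{j+1}(\pi_j-\pi_{j+1})\Big]-O(\tau^4)\\&\ge\pi_\nu\big[(1+\ell)\gamma_\nu-\bar\gamma\big]\tau^2-O(\tau^4).\end{aligned}$$
For small $\tau$ this is positive for every $n\ge\nu$, so (2.7) holds. The last paragraph of the proof of Theorem 2.2 now shows that the weights are not $L$-admissible.

(ii) The case $\kappa>1/(1+L)$ follows from (i). Let $\kappa<1/(1+L)$ and $\gamma\le1/(4L^4)$. Then Lemma 1.4 and (2.3)–(2.5) hold with $L_j=L$, with $\kappa_j=\kappa$ on $E$, and with $\kappa_j=\gamma$ elsewhere. Below, $C$ denotes constants depending only on $L$.

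Two consecutive indices cannot both be entries. Applying (2.3) twice therefore gives
$$X_j\le Z_j+LZ_{j+1}+L^2\sqrt\gamma\,X_{j+2}.$$
As $L^2\sqrt\gamma\le1/2$, we obtain $\|X\|^2\le C\Sigma$ from (2.4).

For $\nu\in E$, neither $\nu+1$ nor $\nu+2$ is an entry. Hence $Y_\nu\le L\sqrt\gamma X_{\nu+1}$ and $Y_{\nu+1}\le L\sqrt\gamma X_{\nu+2}$. It follows that the first sum in (2.5) is at most $C\sqrt\gamma\,\Sigma$, and that
$$\sum_{\nu\in E}X_\nu^2\le(1+C\sqrt\gamma)\Sigma.$$
In the other two sums of (2.5), the terms with coefficient $\sqrt\gamma$ or $\gamma$ also total at most $C\sqrt\gamma\,\Sigma$. The remaining terms are
$$\sum_{\nu\in E,\ \nu>1}\sqrt\kappa\,X_{\nu-1}X_\nu+\kappa\sum_{\nu\in E}X_\nu^2.\tag{2.9}$$

For an entry $\nu>1$ we have $\nu-1\notin E\cup(E+1)$. So (2.4) gives $\sum_{\nu\in E,\,\nu>1}Z_{\nu-1}^2\le C\gamma\Sigma$, while (2.3) gives $X_{\nu-1}\le Z_{\nu-1}+L\sqrt\kappa\,X_\nu$. Thus (2.9) is at most $\big((1+L)\kappa+C\sqrt\gamma\big)\Sigma$. Altogether,
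$$\|x-p\|^2-\|Wx-p\|^2\ge2\big(1-(1+L)\kappa-C\sqrt\gamma\big)\Sigma(x).$$
The coefficient is positive for small $\gamma$, and the proof of Theorem 2.1(ii) applies. ∎

**Corollary 2.4.** *Let $L>1$. Neither the natural order $1,2,3,\dots$ nor a cyclic order $1,\dots,N,1,\dots,N,\dots$ with $N\ge2$ has $L$-admissible weights. The order $1,1,2,2,3,3,\dots$ has $L$-admissible weights. So does $1,1,2,2,\dots,N,N$ followed by any sequence of letters from $\{1,\dots,N\}$.*

**Remark 2.5.** For $L=1$, the theorem of Cho and Kang applies to every word and every constant weight. Theorems 2.2 and 2.3 show that both freedoms are lost for every $L>1$, and that later repetitions cannot repair an entry that was not doubled. The counterexamples use constant $\lambda_n$ and $\eta_n$, so the extra step-size assumption in [5] does not help. We have not classified the words for which the identity $F(W)=\bigcap_jF(T_j)$ alone can be guaranteed, without quasi-nonexpansiveness.

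We close with an application to monotone operators that need not be inverse-strongly monotone.

**Theorem 2.6.** *Let $G_1,G_2,\dots:H\to H$ be monotone Lipschitz operators with a common zero. Choose $1\le\Lambda_1\le\Lambda_2\le\cdots$ such that $I-G_m$ is $\Lambda_m$-Lipschitz. Define $W_n$ by (1.1) with*
$$T_{2m-1}=T_{2m}=I-G_m,\qquad\gamma_{2m}=\frac1{100\Lambda_m^2},\qquad\gamma_{2m-1}=\gamma_{2m}^2.$$
*Let $f:H\to H$ be a contraction and assume (c) and (d). Then, for every $x_1\in H$, the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_nW_nx_n$$
*converges strongly to $q=P_Ff(q)$, where $F=\bigcap_mG_m^{-1}(0)$.*

*Proof.* Each $I-G_m$ is a pseudo-contraction with fixed point set $G_m^{-1}(0)$, and the weights satisfy (2.1). Apply Theorem 2.1 with $K=H$ and $A=B=0$. ∎
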